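# Dynamic Regret Bounds for Online Nonconvex Optimization Without Gradient Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mulvaney-Kemp, Park, Jin and Lavaei bound the dynamic regret of two online algorithms for nonconvex losses with slowly moving global minimizers. Their analysis rests on a quadratic growth inequality obtained from a projected dynamical system. We replace this step by one minimization over a ball, and obtain a short, self-contained proof with the same constants. The deterministic bound is recovered exactly. The probabilistic bound, their main theorem, is false as printed, and we give two counterexamples. We prove it, with the stated hypotheses and probability, for the best point held by the algorithm, and for the played actions with an explicit correction term. When the stopping tolerance is small enough, the correction reduces to a delay of one round.**

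## I. Introduction

Many problems in estimation, learning and power systems must be solved repeatedly as their data change. In the online model, a decision maker picks $x_t\in\mathbb S$ at each time $t=1,\dots,T$ and only then sees the loss $f_t$. If $f_t^*$ is the minimum of $f_t$ over $\mathbb S$, the *dynamic regret* is

$$\mathrm{Reg}_T:=\sum_{t=1}^T\big(f_t(x_t)-f_t^*\big).$$

For strongly convex losses, this quantity is controlled by the path length of the minimizers [2]. Mulvaney-Kemp, Park, Jin and Lavaei [1] extend this principle to losses with spurious local minima. They require the proximal Polyak-Łojasiewicz (PL) inequality of [3] only on a *target set* around each global minimizer. Their Corollary 1 treats an algorithm that starts in a target set, and their Theorem 3 treats one that finds a target set by sampling. We know of no other proof of these bounds.

The main difficulty is to turn a small optimality gap into a small distance to the minimizer. Three techniques are standard; see [4] for their history.

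- One can integrate along a gradient flow [5], [3]. The constrained version in [1] needs the well-posedness of projected dynamical systems, the directional derivative of a projection, and a limit formula for the proximal gradient.
- One can apply Ekeland's principle to the square root of the gap [6], [7]. When the PL inequality is only known on a ball, this gives growth on a smaller ball.
- One can sum the lengths of the discrete steps. The usual estimate loses a factor of two in distance [8].

Used directly, the last two techniques would change the hypotheses or constants of [1].

Our first contribution is a proof with no flow and no such loss. We borrow from the second technique the idea of comparing the square root of the gap with a multiple of the distance. The added observation is that the loss decreases along the polygonal path through the iterates. This rules out an extremal point on the boundary of the ball. It also shows that growth is needed only on that ball, so the invariance of target sets used in [1] becomes unnecessary. The linear rate is from [3], the summation over time is from [2], and the sampling and memory argument is from [1]. We prove all three in place.

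Our second contribution is to correct the main theorem. The argument in [1] passes from "some stored point is in the target set" to a bound on the point that is played. However, a sample drawn at time $t$ cannot influence $x_t$, and the algorithm may later prefer a spurious minimum to the stored point. Each effect alone invalidates the printed statement, so we prove a version that accounts for both.

Section II studies a single loss. Section III proves the regret bounds and presents the counterexamples, and Section IV concludes. The Appendix verifies the counterexamples and is not needed for the bounds.

### A. Notations

The Euclidean norm is $\|\cdot\|$, and $\Pi_{\mathbb S}$ is the projection onto $\mathbb S$. The minimizer of $f_t$ over $\mathbb S$ is $x_t^*$. We write

$$e_t(x):=f_t(x)-f_t^*,\qquad \Delta_t:=\|x_t^*-x_{t-1}^*\|.$$

## II. Analysis at a Single Time Step

### A. Standing Assumptions

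As in [1], the set $\mathbb S\subset\mathbb R^n$ is compact and convex. Each $f_t$ is differentiable and has a unique minimizer over $\mathbb S$. On $\mathbb S$, its gradient is $L$-Lipschitz and has norm at most $M_1$. In particular,

$$e_t(x)\le M_1\|x-x_t^*\|\qquad\forall x\in\mathbb S.\tag{1}$$

Fix $\mu>0$, $\beta\ge L$ and a step size $0<s<\min\{1/\mu,1/\beta\}$. Put $\theta:=1-\mu s$.

### B. Descent Paths and Target Sets

The *orbit* of $x\in\mathbb S$ at time $t$ is the sequence

$$z_0=x,\qquad z_{i+1}=\Pi_{\mathbb S}\big(z_i-s\nabla f_t(z_i)\big).$$

Joining consecutive points by segments gives the *descent path* of $x$, which lies in $\mathbb S$. The *region of attraction* $\mathcal A_t$ consists of the points whose orbits converge to $x_t^*$. The *proximal-PL region* $\mathcal P_t$ consists of the points $x\in\mathbb S$ with

$$\min_{u:\,x+u\in\mathbb S}\Big[\langle\nabla f_t(x),u\rangle+\frac\beta2\|u\|^2\Big]\le-\frac\mu\beta\, e_t(x).\tag{2}$$

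**Definition 1.** (Target set) A target set is a measurable set $\mathcal T_t\subseteq\mathcal A_t$ such that every orbit starting in $\mathcal T_t$ lies in $\mathcal P_t$. Its *reach* is $\rho_t:=\sup_{x\in\mathcal T_t}\|x-x_t^*\|$.

The target set of [1] is a special case. It is the intersection of $\mathcal A_t$, the region of attraction of the projected gradient flow, and a sublevel set $\{f_t<\alpha\}$. The level $\alpha$ is the largest one for which all orbits and flow lines from this intersection lie in $\mathcal P_t$.

Assumption 1 of [1] stipulates a radius $r>0$ such that

$$\mathcal B_t:=\{x\in\mathbb S:\|x-x_t^*\|\le r\}\subseteq\mathcal T_t\qquad\forall t.\tag{3}$$

We assume (3) from now on, and state the rest of that assumption in Section III.

### C. Descent and Quadratic Growth

We omit the index $t$ in this subsection.

**Lemma 1.** (One step) Let $x\in\mathbb S$, $g=\nabla f(x)$ and $d=\Pi_{\mathbb S}(x-sg)-x$.

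i) If $d\ne0$, then $f$ is strictly decreasing along the segment from $x$ to $x+d$.

ii) If $x\in\mathcal P$, then $e(x+d)\le\theta e(x)$ and $-\langle g,d\rangle\ge\sqrt{2\mu e(x)}\,\|d\|$.

*Proof:* The vector $d$ minimizes $Q(v):=\langle g,v\rangle+\|v\|^2/(2s)$ over the convex set $\mathbb S-x$, which contains $0$. First-order optimality gives $\langle g,d\rangle\le-\|d\|^2/s$. Hence

$$\langle\nabla f(x+\lambda d),d\rangle\le(L-1/s)\|d\|^2\qquad\forall\lambda\in[0,1],$$

which proves i).

For ii), let $u$ attain the minimum in (2). Since $s\beta<1$, the vector $s\beta u$ lies in $\mathbb S-x$, and so

$$Q(d)\le Q(s\beta u)=s\beta\Big[\langle g,u\rangle+\frac\beta2\|u\|^2\Big]\le-\mu s\,e(x).$$

As $L<1/s$, smoothness gives $e(x+d)\le e(x)+Q(d)\le\theta e(x)$. The same display and the AM–GM inequality give

$$-\langle g,d\rangle\ge\mu s\,e(x)+\frac{\|d\|^2}{2s}\ge\sqrt{2\mu e(x)}\,\|d\|.\qquad\square$$

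In particular, every orbit starting in $\mathcal T$ satisfies

$$e(z_i)\le\theta^i e(z_0).\tag{4}$$

The next result replaces the flow analysis.

**Theorem 1.** (Growth on the ball) We have

$$e(x)\ge\frac\mu2\|x-x^*\|^2\quad\text{on }\mathcal B,\qquad\qquad e(x)>\frac\mu2r^2\quad\text{on }\mathcal A\setminus\mathcal B.$$

*Proof:* Fix $0<c<\sqrt{\mu/2}$, and let $y$ minimize

$$\varphi(x):=\sqrt{e(x)}-c\|x-x^*\|$$

over the compact set $\mathcal B\subseteq\mathcal P\cap\mathcal A$. Suppose that $y\ne x^*$. Then $e(y)>0$. By Lemma 1 ii), the step $d$ at $y$ is nonzero, and the derivative of $\sqrt e$ at $y$ along $d$ is at most $-\sqrt{\mu/2}\,\|d\|$. The second term of $\varphi$ is $c$-Lipschitz, so $\varphi(y+\lambda d)<\varphi(y)$ for all small $\lambda>0$.

The descent path of $y$ therefore leaves $\mathcal B$ immediately, and $y$ lies on the sphere $\|x-x^*\|=r$. This path converges to $x^*$, so it meets the sphere again. At that point $e$ is smaller by Lemma 1 i), and hence so is $\varphi$. This contradicts the choice of $y$.

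Thus $y=x^*$ and $\varphi\ge0$ on $\mathcal B$. Letting $c\uparrow\sqrt{\mu/2}$ proves the first claim. The descent path of any $x\in\mathcal A\setminus\mathcal B$ meets the sphere at some point $w$, and then $e(x)>e(w)\ge\mu r^2/2$. $\square$

## III. Regret of Online Projected Gradient Descent

We now consider the two scenarios of [1], under the hypothesis used there.

**Assumption 1.** (Steadiness) In addition to (3), there are constants $\bar r<r$ and $M_2<\infty$ such that $\Delta_t\le\bar r$ and $e_t(x)\le M_2\|x-x_t^*\|^2$ on $\mathbb S$, for all $t$. The iteration counts $S_t\ge1$ satisfy

$$\sqrt{\frac{2M_1\rho_t\theta^{S_t}}{\mu}}\le r-\bar r,\qquad\gamma:=\max_t\sqrt{\frac{2M_2\theta^{S_t}}{\mu}}<1.\tag{5}$$

**Lemma 2.** (Tracking) Under Assumption 1, let $t<T$, $y\in\mathcal T_t$ and $z\in\mathcal A_t$, with $e_t(z)\le\theta^{S_t}e_t(y)$. Then

$$z\in\mathcal T_{t+1},\qquad\|z-x_{t+1}^*\|\le\gamma\|y-x_t^*\|+\Delta_{t+1}.$$

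*Proof:* Let $m:=\min\{r-\bar r,\ \gamma\|y-x_t^*\|\}$. The gap $e_t(y)$ is at most $M_1\rho_t$ and at most $M_2\|y-x_t^*\|^2$, so (5) gives $e_t(z)\le\mu m^2/2\le\mu r^2/2$. By Theorem 1, $z\in\mathcal B_t$ and $\|z-x_t^*\|\le m$. Hence $\|z-x_{t+1}^*\|\le m+\Delta_{t+1}\le r$, and (3) applies. $\square$

Given a starting time $\tau\in\{1,\dots,T\}$, define

$$h_\tau:=\rho_\tau,\qquad h_{t+1}:=\gamma h_t+\Delta_{t+1}.$$

Summing gives $\sum_{t=\tau}^T h_t\le\rho_\tau+\gamma\sum_{t=\tau}^Th_t+\sum_{t=\tau+1}^T\Delta_t$, that is,

$$M_1\sum_{t=\tau}^Th_t\le R_\tau:=\frac{M_1\rho_\tau}{1-\gamma}+\frac{M_1}{1-\gamma}\sum_{t=\tau+1}^T\|x_t^*-x_{t-1}^*\|.\tag{6}$$

### A. Scenario 1 - Starting in a target set

**Algorithm 1** [1]. Start from $x_1\in\mathcal T_1$. At time $t$, play $x_t$, and obtain $x_{t+1}$ from $x_t$ by $S_t$ projected gradient steps on $f_t$.

**Corollary 1.** Under Assumption 1, Algorithm 1 satisfies $\mathrm{Reg}_T\le R_1$.

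*Proof:* Take $\tau=1$. By (4), Lemma 2 and induction, $x_t\in\mathcal T_t$ and $\|x_t-x_t^*\|\le h_t$ for all $t$. Apply (1) and (6). $\square$

This is Corollary 1 of [1].

### B. Scenario 2 - Finding a target set by sampling

**Algorithm 2** [1]. Fix a tolerance $\epsilon>0$ and a sample size $q\ge1$. Start from any $x_1\in\mathbb S$, with memory $\mathcal M_1=\emptyset$. At time $t$:

1. Play $x_t$. Draw a set $\mathcal W_t$ of $q$ independent uniform points of $\mathbb S$, and put $\mathcal Y_t=\mathcal W_t\cup\mathcal M_t\cup\{x_t\}$.
2. Follow the orbit of each $z_0\in\mathcal Y_t$. Output the first $z_i$ with $i\ge S_t$ and
$$f_t(z_i)\le\epsilon+\max_{1\le j\le i}b_j,\qquad b_j:=\frac{f_t(z_j)-\theta^jf_t(z_0)}{1-\theta^j}.$$
3. Let $x_{t+1}$ be an output with the least value of $f_t$. Let $\mathcal M_{t+1}$ consist of the other outputs whose values are within $\epsilon$ of that value.

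Each run stops, because $f_t(z_i)-b_i=\theta^i\big(f_t(z_0)-f_t(z_i)\big)/(1-\theta^i)\to0$. In [1] a run returns its best iterate, which is the last one by Lemma 1 i).

For a fixed sequence of losses, put

$$\pi_\tau:=1-\prod_{t=1}^\tau\Big(1-\frac{\mathrm{Vol}(\mathcal T_t)}{\mathrm{Vol}(\mathbb S)}\Big)^q,\qquad\pi_0:=0.$$

Theorem 3 of [1] asserts that

$$\mathbb P\big[\mathrm{Reg}_T\le\mathrm{Reg}_{\tau-1}+R_\tau\big]\ge\pi_\tau.\tag{7}$$

To state the correct version, let $E$ be the following set of exceptional rounds. It contains $\tau$ if $x_\tau\notin\mathcal T_\tau$, and it contains $t\in\{\tau+1,\dots,T\}$ if $x_t\notin\mathcal A_{t-1}$. The application of Corollary 1 in the proof of (7) in [1] implicitly treats $E$ as empty.

**Theorem 2.** Under Assumption 1, for each $\tau\in\{1,\dots,T\}$, Algorithm 2 satisfies both of the following with probability at least $\pi_\tau$:

$$\sum_{t=\tau}^T\min_{y\in\mathcal Y_t}e_t(y)\le R_\tau,\tag{8}$$

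$$\mathrm{Reg}_T\le\mathrm{Reg}_{\tau-1}+R_\tau+\sum_{t\in E}e_t(x_t).\tag{9}$$

*Proof:* Let $H_\tau$ be the event that $\mathcal W_t$ meets $\mathcal T_t$ for some $t\le\tau$. By independence, $\mathbb P[H_\tau]=\pi_\tau$. On this event, we follow one successful sample forward in time.

Given $y_t\in\mathcal Y_t\cap\mathcal T_t$ with $t<T$, let $y_{t+1}\in\mathcal A_t$ be the output of its run. By (4), every $b_j$ in this run is at most $f_t^*$. Steps 2 and 3, together with (4), then give

$$e_t(x_{t+1})\le e_t(y_{t+1})\le\min\{\epsilon,\ \theta^{S_t}e_t(y_t)\}.\tag{10}$$

The bound by $\epsilon$ keeps $y_{t+1}$ in $\mathcal Y_{t+1}$. The other bound lets us apply Lemma 2, so $y_{t+1}\in\mathcal T_{t+1}$ and the construction continues. Starting from $\|y_\tau-x_\tau^*\|\le\rho_\tau$, that lemma also gives $\|y_t-x_t^*\|\le h_t$ for all $t\ge\tau$.

Likewise, $\|x_t-x_t^*\|\le h_t$ for every $t\ge\tau$ outside $E$. For $t=\tau$ this is the definition of the reach. For $t>\tau$ it follows from (10) and Lemma 2 at time $t-1$, with $y=y_{t-1}$ and $z=x_t$. Now (1) and (6) yield (8) and (9). $\square$

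A small tolerance removes every exceptional round after $\tau$. Define

$$\sigma:=\min_{t\le T}\ \inf_{x\in\mathbb S\setminus\mathcal A_t}e_t(x),\qquad\inf\emptyset:=\infty.$$

We always have $\sigma>0$. Indeed, by (3), $\mathbb S\setminus\mathcal A_t$ lies in the compact set $\{x\in\mathbb S:\|x-x_t^*\|\ge r\}$, on which $e_t$ is positive. The next result therefore covers every loss sequence allowed by Assumption 1.

**Corollary 2.** Under Assumption 1, if $\epsilon<\sigma$, then Algorithm 2 satisfies

$$\mathbb P\big[\mathrm{Reg}_T\le\mathrm{Reg}_{\tau}+R_\tau\big]\ge\pi_\tau,\qquad\mathbb P\big[\mathrm{Reg}_T\le\mathrm{Reg}_{\tau-1}+R_\tau\big]\ge\pi_{\tau-1}.$$

*Proof:* On $H_\tau$, (10) gives $e_{t-1}(x_t)<\sigma$, and hence $x_t\in\mathcal A_{t-1}$, for all $t>\tau$. Thus $E\subseteq\{\tau\}$. On $H_{\tau-1}$ the same reasoning applies to $t=\tau$, and Lemma 2 gives $x_\tau\in\mathcal T_\tau$. Thus $E=\emptyset$. In both cases, apply (9). $\square$

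The losses may also be chosen adaptively, with $f_t$ fixed before $\mathcal W_t$ is drawn. If the hypotheses always hold and the volume ratios have deterministic lower bounds $p_t$, successive conditioning gives $\mathbb P[H_\tau]\ge1-\prod_{t\le\tau}(1-p_t)^q$. The rest of each proof is unchanged.

### C. Why the corrections are necessary

Both counterexamples use $\mathbb S=[0,1]$, $x_1=1$, the target sets of [1], and losses of the form

$$F_a(x)=x^2(a-x),\qquad1<a\le2.$$

The minimizer is always $0$, so the path length vanishes. The values of $\epsilon>0$ and $q\ge1$ are arbitrary.

**Example 1.** (The delay) Let $T=\tau=1$ and $f_1=F_2$. There are parameters satisfying Assumption 1 for which $\mathrm{Reg}_1=1$, $R_1\le8/9$ and $\pi_1\ge1/3$. Thus (7) fails, even though $\sigma=\infty$.

**Example 2.** (The tolerance) Let $f_t=F_2$ for odd $t$ and $f_t=F_{1+\delta}$ for even $t$, with a suitably small $\delta=\delta(T)>0$. There are parameters independent of $T$ and satisfying Assumption 1 for which $\pi_\tau=1$ and $R_\tau\le8/3$ for all $\tau\ge1$. Nevertheless,

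$$\mathbb P[\mathrm{Reg}_T\ge T/40]\to1\qquad\text{as }T\to\infty.$$

Since each round costs at most $1$, no fixed delay repairs (7) for a general tolerance.

## IV. Conclusion

The regret analysis of [1] can be carried out with the discrete iterates alone. One minimization over a ball gives quadratic growth with the constant $\mu/2$, and one tracking lemma then serves both algorithms. The deterministic bound holds as stated. The probabilistic bound holds with its stated constants for the best stored point. For the played actions it holds after a delay of one round, provided the tolerance is small, and neither qualification can be omitted.

## Appendix

### A. Common setting of the examples

Adding $\max\{x-1,0\}^4$ makes $F_a$ coercive, as required in [1], without changing it on $\mathbb S$. On $\mathbb S$ we have $0\le F_a\le1$ and $F_a'(x)=x(2a-3x)\le4x$. Take

$$L=\beta=4,\quad s=\tfrac18,\quad M_1=\tfrac43,\quad M_2=2,\quad r=\tfrac14,\quad\bar r=\tfrac18.$$

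Given $\mu$, choose a constant $S_t=N\ge4$ so large that (5) holds whenever $\rho_t\le1$, that $\gamma\le1/2$, and that $\theta^N/(1-\theta^N)\le\epsilon$. Every run then takes exactly $N$ steps.

On $I_a:=\mathbb S\cap[0,2a/3)$, the loss is increasing, and both orbits and flow lines decrease to $0$. On the rest of $\mathbb S$ they never move left. Hence both regions of attraction equal $I_a$. For $0<x\in I_a$, the unconstrained minimizer in (2) is feasible, so (2) reads

$$(2a-3x)^2\ge2\mu(a-x).\tag{11}$$

The target set of [1] is therefore the largest set $[0,v)\cap I_a$ whose nonzero points satisfy (11).

### B. Verification of Example 1

Take $\mu=27/10$. For $a=2$, (11) becomes $(x-\frac13)(x-\frac{26}{15})\ge0$. Thus $\mathcal T_1=[0,1/3)$ and (3) holds. It follows that $\rho_1=1/3$, $R_1\le8/9$ and $\pi_1=1-(2/3)^q\ge1/3$. On the other hand, $\mathrm{Reg}_1=F_2(1)=1$. $\square$

### C. Verification of Example 2

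Take $\mu=1/2$. For $x\le1/3$ we have $(2a-3x)^2\ge a^2\ge a-x$, so (3) holds. For $a=2$, (11) becomes $(1-x)(14-9x)\ge0$. Hence $\mathcal T_1=\mathbb S$ and $\pi_\tau=1$. Also $R_\tau\le8/3$, since $\rho_\tau\le1$.

Put $\xi=2^{-NT}/T^2$ and $\delta=\xi^2/8$. With probability at least $1-q/T$, all samples are at least $1/T^2$. A step sends $x$ to a point that is at least $x/2$, so on this event every point generated by the algorithm is at least $\xi$.

Suppose that, in addition, the first sample at an even time $t<T$ lies in $[7/8,1]$. On this interval $F_{1+\delta}'<-1/4$, so its run reaches $1$ within four steps and stays there, with value $\delta$. The selected point $z=x_{t+1}$ then satisfies

$$\xi^2(1-z)\le F_{1+\delta}(z)\le\delta.$$

Therefore $z\ge7/8$, and round $t+1$ costs $F_2(z)\ge z^2>1/2$.

The number of even $t<T$ whose first sample lies in $[7/8,1]$ is binomial, with $\lfloor(T-1)/2\rfloor$ trials and success probability $1/8$. By the law of large numbers, it exceeds $T/20$ with probability tending to one. Hence $\mathbb P[\mathrm{Reg}_T\ge T/40]\to1$. $\square$
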